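\documentclass[11pt]{amsart}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Leb}{{\mathcal L}}
\newcommand{\Opt}{{\mathcal O}}
\newcommand{\sgn}{\operatorname{sign}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Selecting Optimal Transport by $p$-Norms:\\ the limits $p\to1$ and $p\to\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we determine when the $p$-norms select a solution of the optimal transport problems for the $1$-norm and the $\infty$-norm, the source being absolutely continuous. For a discrete target, we prove the conjecture of Dieci and Omarov that the optimal Laguerre tessellations converge as $p\to1$ and as $p\to\infty$. This holds in every dimension, with no regularity or genericity assumption. For a general target, the place of the tessellation is taken by the field of transport directions and by the minimal flow. We prove that these always converge as $p\to1$, and that they always converge as $p\to\infty$ in the plane. In every dimension $n\ge3$, they can fail to converge as $p\to\infty$, already for a target of Hausdorff dimension zero.
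\end{abstract}

\maketitle

\section{Introduction}\label{Intro}

In this work we study the optimal transport (OT) problem with cost $\|x-y\|_p$ as $p$ approaches $1$ or $\infty$. We have three goals: (i) to decide whether the optimal Laguerre tessellations of a semi-discrete problem have a limit, (ii) to describe the limit, and (iii) to find out whether this is a feature of discrete targets or a selection principle for Monge's problem itself.

Given probability measures $\mu$ and $\nu$ on $\R^n$, $n\geq2$, let $\Pi(\mu,\nu)$ be the set of plans with these marginals. The problem is
\begin{equation}\label{MK}
\min_{\gamma\in\Pi(\mu,\nu)}\int\|y-x\|_p\,d\gamma(x,y)\ .
\end{equation}
Let $\mu$ have a density, and let $\nu=\sum_i\nu_i\delta_{y_i}$ be a finite sum. For $1<p<\infty$ the solution is unique \cite{CT,Walsh}. It sends to $y_i$ the Laguerre cell
$$A_i^p=\{x\ \ |\ \ \|x-y_i\|_p-w_i\le\|x-y_j\|_p-w_j,\ \ j\ne i\}\ ,$$
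for suitable weights $w_i$. For $p=1$ and $p=\infty$, two cells can overlap in an open set, and uniqueness is lost. Dieci and Omarov \cite{DO} proved that the cells are star-shaped and built an accurate Newton method on this fact. Running it for $p=1+2^{-k}$ and $p=2^k$, they saw well defined tessellations emerge, and they conjectured that this is the typical behavior \cite[Example 5.3]{DO}.

The question makes sense for every target. The plan in \eqref{MK} need no longer be unique, even for $p=2$, because mass can be rearranged along transport rays. However, for $1<p<\infty$ two objects are unique: the direction $\xi_p(x)$ in which the mass at $x$ moves, and the resulting flow $v_p$. For $p=1$ and $p=\infty$ even these are not unique. So we ask whether $\xi_p$ and $v_p$ converge.

Selecting a solution by perturbing the cost is a classical theme. For the Euclidean distance, the costs $|x-y|^{1+\epsilon}$ select the map which is monotone on rays \cite{CFM,AP}. Concave perturbations were recently treated in \cite{Kanoria}, and entropic ones in \cite{NZ}. In all these works the rays are known in advance, and the selection takes place inside them. The work closest to ours is that of Ambrosio, Kirchheim and Pratelli \cite{AKP}, who selected an optimal map for a crystalline norm by adding to it Euclidean terms of orders $\epsilon$ and $\epsilon^2$. Their method rests on an expansion of the cost, and the limit $p\to1$ can be approached in the same way. The limit $p\to\infty$ is of a different nature. The difference $\|z\|_p-\|z\|_\infty$ is exponentially small, at a rate which varies continuously with the direction of $z$. Thus different parts of the mass are decided at different exponential scales, and no single rescaling of the cost detects them all.

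Our main contributions are as follows. The source is absolutely continuous, and the two measures have compact support and no common mass.
\begin{itemize}
\item[(i)] If $\nu$ has finitely or countably many atoms and no other mass, the optimal tessellations converge as $p\to1$ and as $p\to\infty$, in every dimension (Corollary \ref{Cor_DO}). This proves the conjecture of \cite{DO}, with no exceptional cases. It follows from a selection theorem for general non-oscillating families of costs (Theorem \ref{Thm_Tame}).
\item[(ii)] For every $\nu$ and every $n$, $\xi_p$ and $v_p$ converge as $p\to1$. The limit maximizes an entropy of the transport direction (Theorem \ref{Thm_One}).
\item[(iii)] For every $\nu$ in the plane, $\xi_p$ and $v_p$ converge as $p\to\infty$ (Theorem \ref{Thm_Plane}).
\item[(iv)] Statement (iii) is false in every dimension $n\ge3$, even for targets of Hausdorff dimension zero (Theorem \ref{Thm_Fail}).
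\end{itemize}
In (ii) and (iii), the optimal maps themselves converge whenever $\nu$ is carried by a set of zero $(n-1)$-dimensional measure (Lemma \ref{Lem_Thin}).

The paper is laid out as follows. Chapter \ref{Theory} contains the results valid in all dimensions: Section \ref{SubS_Atomic} treats discrete targets, Section \ref{SubS_Chain} gives a tool for comparing two plans, and Section \ref{SubS_One} treats $p\to1$. Chapter \ref{Plane} treats $p\to\infty$ in 2-d. Chapter \ref{Examples} gives explicit limits and the counterexample. The passage from directions to maps is in the Appendix.

\section{Theoretical Results}\label{Theory}

We write $|\cdot|$ for the Euclidean norm, $\Leb$ for Lebesgue measure, and $]x,y[$ for the open segment from $x$ to $y$.

\begin{ass}[Measures]\label{Ass_Meas}
$\mu=\rho\,dx$ and $\nu$ are mutually singular Borel probability measures on a compact convex set $\Omega\subset\R^n$ of diameter $D$, and $n\ge2$.
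\end{ass}

Mutual singularity is automatic for discrete targets. In general it is the usual normalization, since for a norm the common mass can be left in place. It implies that no plan charges the diagonal.

Let $\Opt_p$ be the set of solutions of \eqref{MK}. A \emph{cluster plan at} $1$ (or \emph{at} $\infty$) is a weak limit of plans $\gamma_k\in\Opt_{p_k}$, where $1<p_k<\infty$ and $p_k\to1$ (or $p_k\to\infty$). We will use the following standard results; see \cite[Chapters 1 and 3]{San} and \cite[Theorem 3.2]{AP}.

\begin{fact}\label{Facts}
{\rm(a)} For a continuous cost $c$, the support of an optimal plan is $c$-cyclically monotone: permuting the targets of finitely many of its pairs does not lower their total cost. For a lower semicontinuous cost with values in $[0,\infty]$, an optimal plan of finite cost is concentrated on a Borel $c$-cyclically monotone set.

{\rm(b)} If continuous costs converge uniformly and marginals converge weakly, then weak limits of optimal plans are optimal. In particular, cluster plans belong to $\Opt_1$, respectively $\Opt_\infty$.

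{\rm(c)} For $1\le p\le\infty$ there is $u:\R^n\to\R$, $1$-Lipschitz for $\|\cdot\|_p$, such that $\Opt_p$ consists of the plans concentrated on the \emph{contact set}
$$S=\{(x,y)\ \ |\ \ u(y)-u(x)=\|y-x\|_p\}\ .$$
If $(x,y)\in S$, then $u$ is affine on $[x,y]$.
\end{fact}

\begin{defn}[Direction field and flow]
For $x\ne y$ let $d(x,y)=(y-x)/|y-x|$. A plan $\gamma$ has the \emph{direction field} $\xi$ if $d(x,y)=\xi(x)$ for $\gamma$-a.e.\ $(x,y)$. The \emph{flow} of $\gamma$ is the vector measure $v_\gamma$ which acts on continuous vector fields $\omega$ by
$$\langle v_\gamma,\omega\rangle=\int\int_0^1\omega(x+t(y-x))\cdot(y-x)\,dt\,d\gamma(x,y)\ .$$
\end{defn}

For $\gamma\in\Opt_p$, this is a minimal flow in the sense of Beckmann; see \cite[Chapter 4]{San}.

\begin{lem}[Fixed marginals]\label{Lem_Fixed}
Let $\gamma_k\to\gamma$ weakly in $\Pi(\mu,\nu)$. Then $\gamma_k(E\times F)\to\gamma(E\times F)$ for all Borel sets $E,F$. If $\gamma$ has the direction field $\xi$, then $\int|d(x,y)-\xi(x)|\,d\gamma_k\to0$. If $\gamma$ is given by a map $T$, then $\int|y-T(x)|\,d\gamma_k\to0$.
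\end{lem}
\begin{proof}
Approximate $1_E$, $\xi$, $T$ in $L^1(\mu)$, and $1_F$ in $L^1(\nu)$, by uniformly bounded continuous functions. The errors are uniform in $k$, because the marginals are fixed. For the second statement, note also that $d$ is bounded, and continuous off the $\gamma$-null diagonal.
\end{proof}

\subsection{Semi-Discrete Results}\label{SubS_Atomic}
In this Section, $\nu=\sum_i\nu_i\delta_{y_i}$ is a finite or countable sum, with distinct $y_i$ and $\nu_i>0$. We need no expansion of the cost. It is enough that each single comparison of costs is eventually settled.

\begin{ass}[Non-oscillating costs]\label{Ass_Tame}
The costs $c_t$, $t\ge t_0$, are continuous on $\Omega\times\Omega$, and:
\begin{itemize}
\item[(a)] for all indices $i_1,\dots,i_m,i_{m+1}=i_1$ and all $x_1,\dots,x_m\in\Omega$, the sign ($+$, $-$ or $0$) of
$$\Delta_t(x_1,\dots,x_m)=\sum_{l=1}^m\big[c_t(x_l,y_{i_{l+1}})-c_t(x_l,y_{i_l})\big]$$
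is constant for large $t$;
\item[(b)] for all $t$ and $i\ne j$, the level sets of $c_t(\cdot,y_i)-c_t(\cdot,y_j)$ are $\mu$-null.
\end{itemize}
\end{ass}

\begin{thm}[Selection for discrete targets]\label{Thm_Tame}
Under Assumption \ref{Ass_Tame}, each $c_t$ has a unique optimal plan, given by a map $T_t$. There is a map $T$ such that $\mu\{T_t\ne T\}\to0$ as $t\to\infty$.
\end{thm}
\begin{proof}
Every plan has the form $\sum_i(\theta_i\mu)\otimes\delta_{y_i}$, where $\theta_i\ge0$, $\sum_i\theta_i=1$ and $\int\theta_i\,d\mu=\nu_i$. By Lemma \ref{Lem_Fixed}, weak convergence of plans gives weak-$*$ convergence of each $\theta_i$ in $L^\infty(\mu)$. Let $\theta$ and $\theta'$ be limits of optimal plans along two sequences of parameters tending to $\infty$. We claim that
\begin{equation}\label{Orth}
M_{ij}:=\int\theta_i\theta_j'\,d\mu=0\quad\text{for } i\ne j\ .
\end{equation}
Assume that $M_{ij}>0$ for some $i\neq j$. The $k$-th row and the $k$-th column of $M$ both add up to $\nu_k$. Let $J$ be the set of indices that can be reached from $j$ through positive entries of $M$, including $j$. No mass leaves $J$, so none enters it, and hence $i\in J$. Thus there is a cycle of distinct indices $i_1,\dots,i_m$, $m\ge2$, such that all the sets $E_l=\{\theta_{i_l}\theta'_{i_{l+1}}>0\}$ have positive measure.

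Let $s(x_1,\dots,x_m)$ be the eventual sign of $\Delta_t$ for this cycle. By (b) and Fubini's theorem, $\Delta_t\ne0$ a.e.\ for each $t$, so $s\ne0$ a.e. Let $\theta^k\to\theta$ be optimal for $c_{t_k}$. Cyclical monotonicity gives
$$\int 1_{\{\Delta_{t_k}<0\}}\prod_{l}\theta^k_{i_l}(x_l)\,d\mu^{\otimes m}=0\ .$$
The indicator converges pointwise, hence in $L^1$, to $1_{\{s<0\}}$. The product converges weakly-$*$, since its factors depend on different variables. Passing to the limit, we get $s>0$ a.e.\ on $E_1\times\dots\times E_m$. The same argument for $\theta'$ and the pairs $(x_l,y_{i_{l+1}})$ gives $s<0$ a.e.\ on this set. This contradiction proves \eqref{Orth}.

By \eqref{Orth}, $\theta_i=\theta_i\theta_i'=\theta_i'$. So the limit plan is unique, and $\theta_i=1_{A_i}$ for a partition $\{A_i\}$; let $T=y_i$ on $A_i$. Applied to a constant family of costs, this also proves the first statement. Finally, by dominated convergence, $\mu\{T_t=T\}=\sum_i\mu(A_i\cap\{T_t=y_i\})\to\sum_i\nu_i=1$.
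\end{proof}

\begin{cor}[The conjecture of Dieci and Omarov]\label{Cor_DO}
Let $A_i^p$ be the set sent to $y_i$ by the solution of \eqref{MK}, $1<p<\infty$. There are partitions $\{A_i^1\}$ and $\{A_i^\infty\}$, optimal for the $1$-norm and the $\infty$-norm respectively, such that
$$\lim_{p\to1}\sum_i\mu(A_i^p\,\triangle\,A_i^1)=0\ ,\qquad\lim_{p\to\infty}\sum_i\mu(A_i^p\,\triangle\,A_i^\infty)=0\ .$$
\end{cor}
\begin{proof}
Take $p=1+1/t$ or $p=t$. For fixed $z\ne0$,
$$\|z\|_p=\exp\Big(\frac1p\log\sum_{z_k\ne0}\exp(p\log|z_k|)\Big)\ .$$
So $\Delta_t$ is built from $t$ and constants by finitely many rational operations, exponentials and logarithms. By Hardy's theorem \cite[Chapter III]{Hardy}, such a function is eventually positive, eventually negative, or eventually zero. This is (a).

Condition (b) holds for any strictly convex norm. At $\Leb$-a.e.\ point $x$ of a level set of $\|x-y_i\|-\|x-y_j\|$, the two terms have the same gradient. By strict convexity, $x-y_i$ and $x-y_j$ are then parallel, so $x$ is on the line through $y_i$ and $y_j$.
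\end{proof}

\begin{rem}
The same proof covers the costs $\sum_l\alpha_l\|x-y\|_{p_l}$ of \cite{DO}, when the $\alpha_l>0$ and $p_l>1$ are functions of $t$ in Hardy's class. It also covers any family of strictly convex norms definable in an o-minimal expansion of the real field, for which (a) holds by definition. Deducing convergence from non-oscillation is a known idea, used for stochastic games in \cite{BGV}. Here it cannot be applied to the weights directly, since these depend on $\rho$, which is only measurable.
\end{rem}

\subsection{Chain Results: from directions to flows}\label{SubS_Chain}
From now on $\nu$ is general. We compare two plans by moving forward along one and backward along the other.

\begin{defn}[Chains and splits]
A set $\Gamma$ of pairs of distinct points is \emph{non-merging} if
$$(x,y),(x',y')\in\Gamma\ \text{ and }\ y'\in\,]x,y[\quad\Longrightarrow\quad d(x',y')=d(x,y)\ .$$
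Given two such sets $\Gamma,\Gamma'$, a \emph{chain} is a polygonal path $x_0,y_0,x_1,\dots,y_{K-1},x_K$ with $(x_k,y_k)\in\Gamma$ and $(x_{k+1},y_k)\in\Gamma'$. These pairs are its \emph{edges}. An index $0<k<K$ is a \emph{split} if $d(x_k,y_k)\ne d(x_k,y_{k-1})$.
\end{defn}

\begin{lem}[Straightening]\label{Lem_Straight}
Take a chain with no splits. By successively deleting closed subpaths, each contained in a line, it can be reduced to a chain with the same first and last edges which consists of two parts: in the first part all edges have the direction of the first edge, and in the second all have the direction of the last edge.
\end{lem}
\begin{proof}
Let $d_k$ be the direction of the edge or edges at $x_k$. Suppose that $0<k\le l<K$ and $d_{k-1}\ne d_k=\dots=d_l\ne d_{l+1}$. The points $y_{k-1},x_k,\dots,x_l,y_l$ are on a line, which we order in the direction $d_k$.

We claim that $y_m\le y_{k-1}$ for $k\le m\le l$. If $m$ is the first index for which this fails, then $x_m<y_{m-1}\le y_{k-1}<y_m$. Since $\Gamma$ is non-merging and contains $(x_{k-1},y_{k-1})$, we get $d_{k-1}=d_m$, a contradiction. Hence $y_l\le y_{k-1}$. Reading the path backward and using $\Gamma'$, we get $y_{k-1}\le y_l$.

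So the subpath from $y_{k-1}$ to $y_l$ is closed. Deleting it leaves a shorter chain with no splits and the same first and last edges. We repeat until no such $k,l$ are left.
\end{proof}

Given $\gamma,\gamma'\in\Pi(\mu,\nu)$, draw $x_0$ from $\mu$, then $y_0$ from $\gamma$ conditioned on $x_0$, then $x_1$ from $\gamma'$ conditioned on $y_0$, and so on. This Markov chain extends to a stationary sequence $(x_k,y_k)_{k\in\Z}$, which we call the \emph{random chain} of $\gamma$ and $\gamma'$. The pair $(x_k,y_k)$ has law $\gamma$, the pair $(x_k,y_{k-1})$ has law $\gamma'$, and $y_0,y_{-1}$ are independent given $x_0$. The idea of comparing two plans through such a dynamical system is due to Beiglb\"ock \cite{Bei}.

\begin{lem}[No splits]\label{Lem_NoSplit}
Let $\gamma,\gamma'$ be concentrated on non-merging sets. If $0$ is almost surely not a split of their random chain, then $\gamma$ and $\gamma'$ have a common direction field and the same flow.
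\end{lem}
\begin{proof}
Given $x_0$, the directions $d(x_0,y_0)$ and $d(x_0,y_{-1})$ are independent and equal, hence constant. This gives the direction field. Next, the line integral of $\omega$ along the chain from $x_0$ to $x_K$ has expectation $K\langle v_\gamma-v_{\gamma'},\omega\rangle$. Almost surely there are no splits. Along a path contained in a line, the integral depends only on the endpoints. So, by Lemma \ref{Lem_Straight}, the integral is at most $2D\max_\Omega|\omega|$ in modulus. Let $K\to\infty$.
\end{proof}

\begin{cor}\label{Cor_Fixedp}
For $1<p<\infty$, all plans in $\Opt_p$ have the same direction field $\xi_p$ and the same flow $v_p$.
\end{cor}
\begin{proof}
Let $\Gamma$ be the contact set without the diagonal. If $(x,y),(x',y')\in\Gamma$ and $y'\in\,]x,y[$, then $\|y-x'\|_p\ge u(y)-u(x')=\|y-y'\|_p+\|y'-x'\|_p$. So $\Gamma$ is non-merging, by strict convexity. If $(x,y)\in\Gamma$ and $u$ is differentiable at $x$, then $\nabla u(x)\cdot(y-x)=\|y-x\|_p$, and $\nabla u(x)$ has dual norm at most $1$. Again by strict convexity, this determines $d(x,y)$. Now use Rademacher's theorem and Lemma \ref{Lem_NoSplit}.
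\end{proof}

For $p=2$, this is the well known uniqueness of the transport density; see \cite{FM} and \cite[Chapter 4]{San}.

\begin{defn}[Selection]
The $p$-norms \emph{select at} $1$ (or \emph{at} $\infty$) if $\xi_p$ converges in $L^1(\mu)$ and $v_p$ converges weakly as $p\to1$ (or $p\to\infty$).
\end{defn}

By compactness of $\Pi(\mu,\nu)$ and Lemma \ref{Lem_Fixed}, selection holds as soon as all cluster plans have a common direction field and the same flow. For thin targets it implies convergence of maps, as we prove in the Appendix.

\begin{lem}[Thin targets]\label{Lem_Thin}
Let $\nu$ be concentrated on a set $F$ with $\mathcal H^{n-1}(F)=0$. For $1<p<\infty$, the solution of \eqref{MK} is unique and is given by a map $T_p$. If the $p$-norms select at $1$ or at $\infty$, then $T_p$ converges there, in $L^1(\mu)$, to an optimal map for the limit norm.
\end{lem}

\subsection{Results for $p\to1$}\label{SubS_One}
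Here we follow the method of secondary variational problems of \cite{AP,AKP}. With $0\log0=0$, let
$$H(z)=\|z\|_1\log\|z\|_1-\sum_{k=1}^n|z_k|\log|z_k|\ ,\qquad C(z)=\big(\|z\|_1,\,-H(z)\big)\in\R^2\ .$$
Thus $H(z)$ is $\|z\|_1$ times the Shannon entropy of the probability vector $(|z_k|/\|z\|_1)_k$, and $C$ is even and positively homogeneous. We write $\preceq$ for the lexicographic order on $\R^2$. For nonzero $a,b$,
\begin{equation}\label{Triangle}
C(a+b)\preceq C(a)+C(b)\ ,\quad\text{with equality only if $a$ and $b$ have the same direction.}
\end{equation}
Indeed, if the first components agree, then $a$ and $b$ are in a common closed orthant, where \eqref{Triangle} is the strict concavity of the entropy.

\begin{lem}[Monotone sets]\label{Lem_Mono}
Let $\Gamma$ be a $\sigma$-compact set of pairs of distinct points such that
\begin{equation}\label{Mono}
C(y-x)+C(y'-x')\preceq C(y'-x)+C(y-x')\quad\text{for all }(x,y),(x',y')\in\Gamma\ .
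\end{equation}
Then $\Gamma$ is non-merging. Moreover, for $\Leb$-a.e.\ $x$, all pairs $(x,y)\in\Gamma$ have the same direction.
\end{lem}
\begin{proof}
If $y'\in\,]x,y[$, then $C(y-x)=C(y'-x)+C(y-y')$, and \eqref{Mono} becomes $C(y-y')+C(y'-x')\preceq C(y-x')$. By \eqref{Triangle}, $\Gamma$ is non-merging.

Fix $k$ and let $s(z)=z_k/\|z\|_1$. For $\alpha<\beta$ and $\delta>0$, let $E$ be the $\sigma$-compact set of points $x$ having two partners $y,y'$ in $\Gamma$, both at $1$-norm distance at least $\delta$ from $x$, with $s(y-x)\ge\beta$ and $s(y'-x)\le\alpha$. By a countable union, it suffices to show $\Leb(E)=0$ when $\alpha\beta>0$. Reflecting the $k$-th coordinate, we may assume $0<\alpha<\beta$.

Suppose $\Leb(E)>0$. By Fubini's theorem, $E$ contains points $x$ and $x'=x+\tau e_k$ with $\tau>0$ as small as we like. Take partners $x+z$ of $x$ and $x'+z'$ of $x'$, with $s(z)\ge\beta$, $s(z')\le\alpha$ and $\|z\|_1,\|z'\|_1\geq\delta$. Then \eqref{Mono} reads
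$$C(z)+C(z')\preceq C(z-\tau e_k)+C(z'+\tau e_k)\ .$$
For $\tau<\beta\delta$ we have $\|z-\tau e_k\|_1=\|z\|_1-\tau$. So $z_k'\ge0$ and the first components agree. The second components then give
$$H(z'+\tau e_k)-H(z')\le H(z)-H(z-\tau e_k)\ .$$
But $\partial_kH=-\log s$ where the $k$-th coordinate is positive. For small $\tau$, we have $s<(\alpha+\beta)/2$ on $[z',z'+\tau e_k]$, and $s>(\alpha+\beta)/2$ on $[z-\tau e_k,z]$. This gives the opposite strict inequality.
\end{proof}

\begin{thm}[Selection at $1$]\label{Thm_One}
Under Assumption \ref{Ass_Meas}, the $p$-norms select at $1$. The limits of $\xi_p$ and $v_p$ are the direction field and the flow of every solution of
\begin{equation}\label{Entropy}
\max_{\gamma\in\Opt_1}\int H(y-x)\,d\gamma\ .
\end{equation}
\end{thm}
\begin{proof}
With $\theta_k=|z_k|^p/\|z\|_p^p$, we have $\partial_p\|z\|_p=p^{-2}\|z\|_p\sum_k\theta_k\log\theta_k$, which extends continuously to $[1,2]\times\R^n$. Hence $\|z\|_p=\|z\|_1-(p-1)H(z)+o(p-1)$, uniformly on bounded sets. Let $\gamma_p\in\Opt_p$ and $\bar\gamma\in\Opt_1$. Then $\gamma_p$ costs no more than $\bar\gamma$ for the $p$-norm, and no less for the $1$-norm, so $\int H\,d\gamma_p\ge\int H\,d\bar\gamma-o(1)$. Thus cluster plans solve \eqref{Entropy}.

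Let $u$ and $S$ be as in Fact \ref{Facts} for $p=1$. The solutions of \eqref{Entropy} are the optimal plans for the lower semicontinuous cost $c$ which equals a large constant minus $H(y-x)$ on $S$, and $+\infty$ elsewhere. If $\gamma,\gamma'$ are solutions, so is their average. Hence both are concentrated on one $c$-cyclically monotone set $\Gamma\subset S$, which we can take $\sigma$-compact and disjoint from the diagonal.

This set satisfies \eqref{Mono}. The inequality between first components holds because $\Gamma\subset S$. If it is an equality, then $(x,y'),(x',y)\in S$, and $c$-cyclical monotonicity gives the inequality between second components. Lemmas \ref{Lem_Mono} and \ref{Lem_NoSplit} now show that $\gamma$ and $\gamma'$ have the same direction field and flow.
\end{proof}

For finitely many targets, the limit is again a Laguerre tessellation, with two weights per point.

\begin{cor}[Limit cells]\label{Cor_Cells}
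Let $\nu=\sum_{i=1}^N\nu_i\delta_{y_i}$. There are $W_1,\dots,W_N\in\R^2$ such that $A_i^1$ agrees, up to a $\mu$-null set, with
$$A_i=\{x\in\Omega\ \ |\ \ C(x-y_i)-W_i\preceq C(x-y_j)-W_j,\ \ j\ne i\}\ .$$
Each $A_i$ is star-shaped with respect to $y_i$.
\end{cor}
\begin{proof}
Take $u,c,\Gamma$ as in the last proof, for the limit plan. Give the arc $i\to j$ the length $\ell_{ij}=\inf\{c(x,y_j)-c(x,y_i)\ |\ (x,y_i)\in\Gamma\}\in(-\infty,\infty]$. No cycle has negative length. So the least length $w_j'$ of a path ending at $j$, the empty path included, is finite, and $w_j'\le w_i'+\ell_{ij}$. With $W_i=(u(y_i),w_i')$, it follows that $(x,y_i)\in\Gamma$ implies $x\in A_i$. The set $\bigcup_i(A_i\setminus\{y_i\})\times\{y_i\}$ is $\sigma$-compact and satisfies \eqref{Mono}. By Lemma \ref{Lem_Mono}, almost every point of $A_i\cap A_j$ is on the line through $y_i$ and $y_j$, so the overlaps are null.

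If $x\in A_i$ and $x'\in[y_i,x]$, then $C(x'-y_i)=C(x-y_i)-C(x-x')$, while $C(x'-y_j)\succeq C(x-y_j)-C(x-x')$. So $x'\in A_i$. This is the argument of \cite[Theorem 2.12]{DO}.
\end{proof}

\section{The Limit $p\to\infty$: 2D}\label{Plane}

In this Chapter $n=2$, and $u$ and $S$ are as in Fact \ref{Facts} for $p=\infty$. For $z\neq0$ let
$$r(z)=\frac{\min(|z_1|,|z_2|)}{\max(|z_1|,|z_2|)}\in[0,1]\ ,\qquad r(x,y)=r(y-x)\ .$$
Since $\|z\|_p=\|z\|_\infty(1+r(z)^p)^{1/p}$, we have
\begin{equation}\label{Excess}
\frac{r(z)^p}{2p}\,\|z\|_\infty\le\|z\|_p-\|z\|_\infty\le\frac{r(z)^p}{p}\,\|z\|_\infty\ .
\end{equation}
This suggests that a cluster plan makes the largest value of $r$ on each cycle as small as possible. There are two obstacles to using this. First, an arbitrarily small displacement of a cycle may change its $\infty$-norm cost by far more than \eqref{Excess}. We deal with this by approximating cycles in a finer topology, in which the $\infty$-norm cost of the competing pairs is known exactly. Second, $r$ is constant along rays, so it cannot determine the plan. This is where Lemma \ref{Lem_Straight} comes in.

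\subsection{Plateaus}
For $e\in\{\pm e_1,\pm e_2\}$, let $K_e=\{z\ |\ e\cdot z=\|z\|_\infty\}$, a closed convex cone.

\begin{defn}[Plateaus, flat pairs, fine topology]
A \emph{plateau} is a pair $(Z,e)$, where $Z$ is a level set of $u(x)-e\cdot x$ with $\Leb(Z)>0$. A pair of distinct points $(x,y)$ \emph{lies on} $(Z,e)$ if $x,y\in Z$ and $y-x\in K_e$. It is \emph{flat} if it lies on some plateau. For $\lambda\le1$, let $G_\lambda$ be the set of flat pairs with $r(x,y)<\lambda$. The \emph{fine topology} of $\R^2$ is generated by the open sets and by the sets $Z$ of all plateaus.
\end{defn}

There are countably many plateaus, so the fine topology has a countable base $\mathcal B$ of Borel sets. Two properties follow from the definition, the second because $z\in K_e$ and $r(z)<1$ put $z$ in the interior of $K_e$.
\begin{itemize}
\item[(P1)] Flat pairs belong to $S$. A pair of distinct points in $S$ lies on $(Z,e)$ if both its ends are in $Z$, and also if one end is in $Z$ and $y-x\in K_e$.
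\item[(P2)] $G_\lambda$ is open for the product of the fine topologies.
\end{itemize}

\begin{lem}[Splits lie on plateaus]\label{Lem_Plateau}
For $\Leb$-a.e.\ $x$, any two pairs $(x,y),(x,y')\in S$ with different directions lie on a common plateau.
\end{lem}
\begin{proof}
Let $u$ be differentiable at $x$, with gradient $g$. Then $\|g\|_1\le1$, and $g\cdot z=\|z\|_\infty$ for $z=y-x$ and $z=y'-x$. If both entries of $g$ were nonzero, this would determine the direction of $z$. Hence $g=e\in\{\pm e_1,\pm e_2\}$, and both vectors are in $K_e$.

The function $\phi(x)=u(x)-e\cdot x$ is nonincreasing along directions in $K_e$, and constant on $[x,y]\cup[x,y']$. Suppose that $\phi(w)=\phi(x)$ for some $w$ in the interior of $x+K_e$. Then $\phi$ is constant on the rectangle $(x+K_e)\cap(w-K_e)$. So $x$ belongs to a plateau $(Z,e)$, and (P1) applies.

If there is no such $w$, then $y-x$ and $y'-x$ point along the two unit vectors $f_1,f_2$ that bound $K_e$. For fixed $e$ and $\delta>0$, let $E$ be the set of $x$ for which there is no such $w$ and $\phi$ is constant on $[x,x+\delta f_1]\cup[x,x+\delta f_2]$. Suppose that $x$ and $x'=x+af_1-bf_2$ are in $E$, with $0<a,b<\delta$. Then $x+af_1=x'+bf_2$, so $\phi(x)=\phi(x')=\phi(x'+\delta f_2)$. But $x'+\delta f_2$ is in the interior of $x+K_e$, a contradiction. Hence $E$ has outer density $1$ at none of its points, and so it is null.
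\end{proof}

\subsection{Cluster Plans}
The use of density points in (i) below comes from Champion, De Pascale and Juutinen \cite{CDJ}. Property (iii) is a restricted form of their infinite cyclical monotonicity; see also \cite{BDK}.

\begin{lem}[Structure of cluster plans]\label{Lem_Cluster}
Every cluster plan $\gamma$ at $\infty$ is concentrated on a Borel set $\Gamma\subset S$ of pairs of distinct points with the following properties.
\begin{itemize}
\item[(i)] If $(x,y)\in\Gamma$, $U\ni x$ and $V\ni y$ are finely open, and $Q$ is a nonempty open cone, then there is $(\tilde x,\tilde y)\in\Gamma\cap(U\times V)$ with $\tilde x-x\in Q$.
\item[(ii)] $\Gamma$ is non-merging.
\item[(iii)] There are no pairs $(x_l,y_l)\in\Gamma$, $l\in\Z/m\Z$, such that all $(x_{l+1},y_l)$ belong to $G_\Lambda$, where $\Lambda=\max_lr(x_l,y_l)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\gamma_p\to\gamma$ along a sequence $p\to\infty$, with $\gamma_p\in\Opt_p$. Let $\gamma_x$ be the conditional law of $y$ given $x$. For $U,V\in\mathcal B$, put
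$$E_{U,V}=\{x\in U\ \ |\ \ \rho(x)>0,\ \gamma_x(V)>0\}\ .$$
Remove from $S$ the diagonal and, for all $U,V\in\mathcal B$, the pairs $(x,y)\in U\times V$ such that $x$ is not a density point of $E_{U,V}$. By the Lebesgue density theorem, the remaining set $\Gamma$ has full measure. Every fine neighborhood of a pair in $\Gamma$ has positive $\gamma$-measure. By Lemma \ref{Lem_Fixed}, it meets the support of $\gamma_p$ for all large $p$ in the sequence.

(i) We may take $U,V\in\mathcal B$. The set $E_{U,V}\cap(x+Q)$ has positive measure, and for a.e.\ $\tilde x$ in it, $\gamma_{\tilde x}$ is concentrated on $\{\tilde y\ |\ (\tilde x,\tilde y)\in\Gamma\}$.

(ii) Two open segments of $\Gamma$ cannot cross transversally. Otherwise the same would happen in the support of some $\gamma_p$, and exchanging the two targets would lower the cost. Now let $(x,y),(x',y')\in\Gamma$ with $y'\in\,]x,y[$, and suppose that $x'$ is off the line through $x$ and $y$. Take affine coordinates with $x=(0,0)$, $y=(1,0)$, $y'=(a,0)$, and $x'$ in the upper half plane. By (i), there is $(\tilde x,\tilde y)\in\Gamma$ as close as we like to $(x,y)$, with $\tilde x$ in the open first quadrant. The line through $\tilde x$ and $\tilde y$ is the graph of an affine function $h$ close to $0$. If $h(a)\le0$, then $]\tilde x,\tilde y[$ crosses $]x,y[$. If $h(a)>0$, then $y'$ is below this line and $x'$ is above it, so $]\tilde x,\tilde y[$ crosses $]x',y'[$ near $y'$. Both are impossible. So the two segments are collinear and overlap. Since $u$ strictly increases along each of them, they have the same direction.

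(iii) Suppose that such pairs exist, with $r(x_0,y_0)=\Lambda$. Choose $\alpha<\beta<\Lambda$ such that all $(x_{l+1},y_l)\in G_\alpha$. By (P2), there are fine neighborhoods $U_l\ni x_l$, $V_l\ni y_l$ with $U_{l+1}\times V_l\subset G_\alpha$. We can also arrange that $r\ge\beta$ and $\|y-x\|_\infty\ge\delta>0$ on $U_0\times V_0$. For large $p$, take $(x_l^p,y_l^p)\in U_l\times V_l$ in the support of $\gamma_p$. By (P1),
$$\sum_l\|y_l^p-x_{l+1}^p\|_\infty=\sum_l\big[u(y_l^p)-u(x_l^p)\big]\le\sum_l\|y_l^p-x_l^p\|_\infty\ .$$
For the $p$-norm, cyclical monotonicity gives the reverse inequality. Subtracting and using \eqref{Excess}, we get $\delta\beta^p/2\le mD\alpha^p$, which is false for large $p$.
\end{proof}

Given $\Gamma$ and $\lambda$, a \emph{step} from a point $y$ to a point $y'$ is a pair $(x',y')\in\Gamma$ such that $(x',y)$ is flat and $r(x',y)\le\lambda$. The step is \emph{strict} if $r(x',y)<\lambda$. A point is \emph{reachable} from $y$ if finitely many steps, possibly none, lead to it.

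\begin{lem}[No return]\label{Lem_Return}
Let $\Gamma$ be as in Lemma \ref{Lem_Cluster}. Suppose that $(x_0,y_0)\in\Gamma$ and $(x_0,y^*)$ lie on a common plateau, have different directions, and satisfy $r(x_0,y^*)\le\lambda:=r(x_0,y_0)$. Then $y^*$ is not in the fine closure of the set of points reachable from $y_0$.
\end{lem}
\begin{proof}
Note that $\lambda>0$, since only one direction in $K_e$ has $r=0$. Let $R$ be the set of points reachable from $y_0$ by strict steps, and let $\overline R$ be its fine closure.

First we show that every reachable point is in $\overline R$. Let $y\in\overline R$, and let $(x',y')$ be a step from $y$, with $(x',y)$ lying on $(Z,e)$. The cone $Q=\{z\in K_e\setminus\{0\}\ |\ r(z)<\lambda\}$ is open and convex, and $y-x'$ is in its closure. Let $V$ be a fine neighborhood of $y'$. By (i), there is $(x'',y'')\in\Gamma\cap(Z\times V)$ with $x'-x''\in Q$. Then $y-x''\in Q$, so $(x'',y)\in G_\lambda$. By (P2), this remains true when $y$ is replaced by a suitable point of $R$. So $y''\in R\cap V$, and hence $y'\in\overline R$. The claim follows by induction.

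It remains to show that $y^*\notin\overline R$. Now let $(Z,e)$ be the plateau in the statement, and write $\sigma(z)=z_2/z_1$. By a symmetry of the square, we may assume that $e=e_1$ and
$$-\lambda\le\sigma(y^*-x_0)<\sigma(y_0-x_0)=\lambda\ .$$
By (i), there is $(\tilde x,\tilde y)\in\Gamma\cap(Z\times Z)$, as close as we like to $(x_0,y_0)$, such that $\zeta=\tilde x-x_0$ satisfies $\zeta_2<-2|\zeta_1|$. Whenever $z_1>|\zeta_1|$ and $|\sigma(z)|\le2$,
$$\sigma(z-\zeta)-\sigma(z)=\frac{\sigma(z)\zeta_1-\zeta_2}{z_1-\zeta_1}>0\ .$$
Taking $z=y^*-x_0$ and $z=\tilde y-x_0$, we obtain
$$-\lambda<\sigma(y^*-\tilde x)<\lambda\ ,\qquad0<\sigma(\tilde y-x_0)<\sigma(\tilde y-\tilde x)\le1\ ,$$
where the last bound follows from (P1). That is, $(\tilde x,y^*)\in G_\lambda$ and $(x_0,\tilde y)\in G_{r(\tilde x,\tilde y)}$.

If $y^*\in\overline R$, then $(\tilde x,y)\in G_\lambda$ for some $y\in R$, by (P2). Take the pair $(x_0,y_0)$, then the strict steps leading from $y_0$ to $y$, then the pair $(\tilde x,\tilde y)$. This cycle has $\Lambda\geq\max(\lambda,r(\tilde x,\tilde y))$, so it contradicts (iii).
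\end{proof}

\subsection{Convergence}

\begin{thm}[Selection at $\infty$ in the plane]\label{Thm_Plane}
Let Assumption \ref{Ass_Meas} hold with $n=2$. Then the $p$-norms select at $\infty$. The limits of $\xi_p$ and $v_p$ are the direction field and the flow of every plan concentrated on a set $\Gamma\subset S$ with properties {\rm(i)--(iii)} of Lemma \ref{Lem_Cluster}.
\end{thm}
\begin{proof}
Let $\gamma,\gamma'$ be concentrated on two such sets $\Gamma,\Gamma'$. By Lemmas \ref{Lem_Cluster} and \ref{Lem_NoSplit}, it suffices to show that $0$ is almost surely not a split of their random chain. Assume the contrary. We can then fix a realization such that:
\begin{itemize}
\item $0$ is a split, all edges are in $\Gamma$, respectively $\Gamma'$, and Lemma \ref{Lem_Plateau} applies at every $x_k$;
\item every fine neighborhood of $(y_{-1},x_0,y_0)$ contains $(y_{K-1},x_K,y_K)$ for infinitely many $K>0$ and infinitely many $K<0$.
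\end{itemize}
The second property holds almost surely by Poincar\'e's recurrence theorem, since $\mathcal B$ is countable. For small neighborhoods, these $K$ are splits. Replacing $(x_k,y_k)$ by $(x_{-k},y_{-k-1})$ preserves both properties and exchanges $\Gamma$ with $\Gamma'$. We refer to this as \emph{reversal}. For each split $k$, put
$$a_k=r(x_k,y_k)\ ,\qquad b_k=r(x_k,y_{k-1})\ ,\qquad m_k=\max(a_k,b_k)\ .$$
We first show the following.
\begin{itemize}
\item[$(*)$] Let $i<j$ be splits, and let $m_k\le\lambda$ for all splits $k\in[i,j]$. Then $y_{j-1}$ is reachable from $y_i$ by steps in $\Gamma$, and $y_i$ is reachable from $y_{j-1}$ by steps in $\Gamma'$.
\end{itemize}
Apply Lemma \ref{Lem_Straight} to each piece of the chain between consecutive splits. Each remaining edge is joined to an edge at a split by consecutive edges of the same direction. Edges at splits are flat by Lemma \ref{Lem_Plateau}. By (P1), flatness passes from an edge to an adjacent edge of the same direction. So we get a chain from $x_i$ to $x_j$, with the original first and last edges, in which every edge is flat with $r\le\lambda$. Reading it forward and backward proves $(*)$.

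\smallskip\noindent\textit{Case 1.} Let $m_j\le m_0$ for all splits $j$. By reversal, we may assume $a_0=m_0=:\lambda$. By $(*)$, $y_{K-1}$ is reachable from $y_0$ for every split $K>0$. By recurrence, $y_{-1}$ is in the fine closure of these points. This contradicts Lemma \ref{Lem_Return} with $y^*=y_{-1}$.

\smallskip\noindent\textit{Case 2.} Let $m_j>m_0$ for some split $j$. By reversal, we may assume $j>0$. Both edges at $x_0$ are in $G_{m_j}$. By recurrence and (P2), there is a split $K>j$ such that
$$(x_K,y_K),\ (x_K,y_{K-1}),\ (x_0,y_{K-1}),\ (x_K,y_0)\ \in\ G_{m_j}\ .$$
Let $\lambda=m_i$ be the largest value of $m_k$ over the splits in $[0,K]$. Then $\lambda\ge m_j$ and $0<i<K$.

If $a_i=\lambda$, use steps in $\Gamma$. From $y_i$ we reach $y_{K-1}$ by $(*)$, then $y_0$ by the step $(x_0,y_0)$, then $y_{i-1}$ by $(*)$. This contradicts Lemma \ref{Lem_Return} for $(x_i,y_i)\in\Gamma$ and $y^*=y_{i-1}$.

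If $b_i=\lambda$, use steps in $\Gamma'$. From $y_{i-1}$ we reach $y_0$ by $(*)$, then $y_{K-1}$ by the step $(x_K,y_{K-1})$, then $y_i$ by $(*)$. This contradicts Lemma \ref{Lem_Return} for $(x_i,y_{i-1})\in\Gamma'$ and $y^*=y_i$.
\end{proof}

\section{Examples and Failure of Selection}\label{Examples}

In this Chapter, $x_1,\dots,x_n$ are the coordinates of $x$. We begin with two planar cases in which every partition with the right masses is optimal for the limit norm.

\begin{exm}[Explicit limits]
(A) Let $y_1=(1,0)$, $y_2=(0,1)$, and let $\mu$ be supported in $\{x_1>1,\ x_2>1\}$. By Corollary \ref{Cor_Cells},
$$A_1^1=\{g(x_1)-g(x_2)\ge c\}\ ,\qquad g(s)=s\log s-(s-1)\log(s-1)\ ,$$
where $c$ is fixed by the mass $\nu_1$.

(B) Let $y_1=(-1,0)$, $y_2=(1,0)$, and let $\mu$ be supported in $\{x_2>1+|x_1|\}$. The cell $A_1^p$ is a sublevel set of $F_p=\|x-y_1\|_p-\|x-y_2\|_p$, and
$$\sgn(F_p)|F_p|^{1/p}\to f=\sgn(x_1)\,\frac{1+|x_1|}{x_2}\ .$$
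So $A_1^\infty=\{f\le c\}$. For $0<c<1$ this set is $\{x_1\le0\}\cup\{1+x_1\le cx_2\}$. Its boundary has a corner, although there are only two targets.
\end{exm}

We now show that Theorem \ref{Thm_Plane} fails for $n\ge3$. Let $\mu$ be the uniform measure on
\begin{equation}\label{Boxes}
[0,1]^2\times(I^-\cup I^+\cup J)\times[0,1]^{n-3}\ ,\qquad I^-=[-3,-1],\quad I^+=[1,2],\quad J=[30,31]\ .
\end{equation}
The layers $I^-,I^+,J$ have masses $\frac12,\frac14,\frac14$. We write $\bar x=(x_1,x_2)$ and $P(s,h)=(100,s,h,0,\dots,0)$.

\begin{defn}[Ladders]
A \emph{ladder} with \emph{rungs} $(s_i,h_i)\in(51,52)\times(2,3)$, $i=1,\dots,N$, where the $s_i$ are distinct, is the measure
$$\nu=\frac1{2N}\sum_{i=1}^N\big(\delta_{P(s_i,h_i)}+\delta_{P(s_i,-2)}\big)\ .$$
For small $\eta>0$ and large $p$, its \emph{refinement} $\nu^{p,\eta}$ is the ladder with the $2N$ rungs $(s_i,h_i)$ and $(s_i+4^{-p},h_i+\eta)$. The \emph{crossing mass} of a plan is $\chi(\gamma)=\gamma\{x_3y_3<0\}$.
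\end{defn}

In the refinement, the distant layer $J$ takes all of the slightly raised atoms. The two low layers are more sensitive to the tiny shift $4^{-p}$ than to height, and they share out the remaining atoms accordingly. This forces some mass to cross.

\begin{lem}[Two regimes]\label{Lem_Ladder}
Fix a ladder $\nu$ and a small $\eta>0$.
\begin{itemize}
\item[(a)] If $\gamma_p$ is optimal for the $p$-norm and the target $\nu$, then $\chi(\gamma_p)\to0$ as $p\to\infty$.
\item[(b)] If $\gamma_p$ is optimal for the $p$-norm and the target $\nu^{p,\eta}$, then $\liminf_{p\to\infty}\chi(\gamma_p)\ge1/12$.
\end{itemize}
\end{lem}
\begin{proof}
In either case, pass to a subsequence along which the indicator of the cell of each atom $y$ converges weakly-$*$ to some $\theta_y$. In (b), the atoms keep their labels as they move with $p$. Below, the mass received by an atom always refers to this limit. Let $\tau=100-x_1\in[99,100]$. For two atoms $y=P(s,h)$ and $y'=P(s',h')$, the mean value theorem gives
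\begin{equation}\label{Fp}
F_p(x):=\|y-x\|_p-\|y'-x\|_p=\frac{1+o(1)}{p\,\tau^{p-1}}\Big[(s-x_2)^p-(s'-x_2)^p+|h-x_3|^p-|h'-x_3|^p\Big]\ .
\end{equation}
Here $50\le s-x_2\le52$ and $|h-x_3|\le33$. On the low layers $I^\pm$, we have $|h-x_3|\le6$. Passing to the limit in cyclical monotonicity, as in Theorem \ref{Thm_Tame}, gives the following rule.
\begin{itemize}
\item[(R)] $\theta_y(x)\theta_{y'}(x')=0$ for a.e.\ $(x,x')$ such that $F_p(x)>F_p(x')$ for all large $p$.
\end{itemize}
Suppose that, on some union of layers, $F_p$ is eventually positive and $F_p^{1/p}\to f(\bar x)$, where $f$ has null level sets. By (R), there is $c$ such that, on those layers, $\theta_y=0$ where $f>c$ and $\theta_{y'}=0$ where $f<c$. We then say that $y$ and $y'$ are \emph{separated} on those layers.

Call \emph{group} $i$ the atoms that come from the rung $(s_i,h_i)$; there are two in (a) and four in (b). If $y,y'$ are in groups $i,j$ with $s_i>s_j$, then $F_p^{1/p}\to(s_i-x_2)/\tau$. So atoms of different groups are separated on all layers. Hence $[0,1]^2$ is partitioned into sets $Q_i$ of area $1/N$ such that group $i$ receives exactly the cylinder $\{\bar x\in Q_i\}$. We now work in one cylinder.

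(a) Let $y=P(s_i,h_i)$ and $y'=P(s_i,-2)$. Then $F_p>0$ on $I^-$, and $F_p<0$ on $I^+\cup J$. By (R), either $y$ receives nothing from $I^-$, or $y'$ receives nothing from $I^+\cup J$. These two amounts are equal, since each atom and each half of the cylinder has mass $1/(2N)$. So both vanish.

(b) First let $y'=P(s_i+4^{-p},h_i+\eta)$ be the raised atom, and let $y$ be any other atom of the group. The first difference in \eqref{Fp} is at most $p\,13^p$ in modulus. On $J$, therefore, $F_p$ is eventually positive and $F_p^{1/p}\to(x_3-h)/\tau\ge27/100$. On $I^\pm$ we have $\limsup|F_p|^{1/p}\le13/99$. If $y'$ received mass from $I^\pm$, then by (R) no other atom of the group would receive mass from $J$. But $y'$ and the $J$-layer of the cylinder both have mass $1/(4N)$. Hence $y'$ receives exactly this layer.

Next let $y=P(s_i+4^{-p},-2)$, and let $y'$ be $P(s_i,h_i)$ or $P(s_i,-2)$. Since $(s_i-x_2)/4>12$, the first difference in \eqref{Fp} dominates on $I^\pm$, and $F_p^{1/p}\to(s_i-x_2)/(4\tau)$ there. So $y$ is separated from both these atoms on the low layers, where $\theta_y$ is therefore the indicator of a set that depends only on $\bar x$. Thus $y$ receives one third of its mass $1/(4N)$ from $I^+$. Summing over the $N$ groups gives (b).
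\end{proof}

\begin{thm}[No selection at $\infty$ for $n\ge3$]\label{Thm_Fail}
Let $n\ge3$, and let $\mu$ be uniform on the set \eqref{Boxes}. There is a probability measure $\nu$, whose support is compact, disjoint from that of $\mu$, and of Hausdorff dimension zero, with the following property. For $1<p<\infty$ the solution of \eqref{MK} is a unique map $T_p$, but neither $T_p$ nor $\xi_p$ converges in $L^1(\mu)$ as $p\to\infty$, and $v_p$ does not converge weakly.
\end{thm}
\begin{proof}
Consider the probability measures on $\{P(s,h)\ |\ s\in[51,52],\ h\in\{-2\}\cup[2,3]\}$, with the distance $W_\infty$, that is, the least maximal displacement over all plans. Closed balls are weakly compact, and $\chi$ is weakly continuous on plans with such targets. For a ladder and a fixed $p$, the optimal plan is unique. So, by Fact \ref{Facts}(b), a strict inequality for its crossing mass persists for all optimal plans with nearby targets.

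We construct nested closed balls $B_k$ of radius at most $2^{-k^2}$, centered at ladders $\nu_k$ with $2^k$ rungs. Start from any such $B_0$. Given $B_k$, Lemma \ref{Lem_Ladder}(a) provides $p_k>k+1$ and a concentric ball $B_k'\subset B_k$ on which $\chi<1/(k+1)$ for the $p_k$-norm. Note that $W_\infty(\nu_k,\nu_k^{p,\eta})\le\eta+4^{-p}$. By Lemma \ref{Lem_Ladder}(b), we can choose $\eta$, and then $q_k>k+1$, such that $\nu_{k+1}=\nu_k^{q_k,\eta}$ is interior to $B_k'$ and has $\chi>1/16$ for the $q_k$-norm. Take $B_{k+1}\subset B_k'$ so small that this inequality persists on it.

Let $\nu\in\bigcap_kB_k$. For each $k$, its support is covered by $2^{k+1}$ balls of radius $2^{-k^2}$, so it has dimension zero. Since $\nu$ lives in the hyperplane $\{y_1=100\}$, the direction $\xi_p(x)$ determines the target of $x$. By Corollary \ref{Cor_Fixedp}, the optimal plan $\gamma_p$ is unique and is given by a map. By construction, $\chi(\gamma_{p_k})\to0$ and $\chi(\gamma_{q_k})>1/16$. So the plans do not converge, and neither do $T_p$ and $\xi_p$.

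Finally, let $\omega=\psi(x_3)e_1$, where $\psi\ge0$ is continuous, supported in $(-1,1)$, and of integral $1$. The integral of $\omega$ along $[x,y]$ is $0$ if $x_3y_3>0$, and it is $(100-x_1)/|y_3-x_3|\in[3,34]$ if $x_3y_3<0$. Hence $3\chi(\gamma_p)\le\langle v_p,\omega\rangle\le34\chi(\gamma_p)$, and $v_p$ does not converge.
\end{proof}

\begin{rem}
A failure of selection for entropic regularization was recently given in \cite{Gwozdz}. In Theorem \ref{Thm_Fail} the approximating problems are ordinary OT problems, whose costs satisfy Assumption \ref{Ass_Tame}(a) for all choices of points. So the discreteness of the target cannot be dropped from Theorem \ref{Thm_Tame} or from Corollary \ref{Cor_DO}.
\end{rem}

\section{Conclusions}

We proved that the $p$-norms select a solution of the $1$-norm and $\infty$-norm OT problems for every discrete target, as conjectured in \cite{DO}. For general targets, selection always holds at $1$, while it always holds at $\infty$ if and only if $n=2$. Two questions are not settled here. We do not know whether selection at $\infty$ holds for $n\geq3$ when the target is absolutely continuous. Also, when the optimal plans are not unique, our results concern directions and flows, and we do not know whether the ray-monotone maps converge as well.

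\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{Lem_Thin}]
Let $\pi_t(x,y)=x+t(y-x)$. Call a plan $\gamma$ with first marginal $\mu$ \emph{spread} if
$$(\pi_t)_\sharp\big(1_{\{\rho(x)\le M\}}\gamma\big)\le M(1-t)^{-n}\Leb\quad\text{for all } M>0,\ 0\le t<1\ .$$
This is the interpolation estimate of \cite{San09}; what matters here is that it does not involve $p$. For $1<p<\infty$ and a finitely supported target, the optimal plan is spread. Indeed, $\pi_t$ acts on each Laguerre cell as a homothety of ratio $1-t$, which maps the cell into itself because the cell is star-shaped with respect to its target \cite[Theorem 2.12]{DO}. The cells overlap only in $\Leb$-null sets, by the proof of Corollary \ref{Cor_DO}. Being spread passes to weak limits with first marginal $\mu$, as one sees by approximating $1_{\{\rho\le M\}}$ in $L^1(\mu)$ by continuous functions. By Fact \ref{Facts}(b), each $\Opt_p$ therefore contains a spread plan.

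Next, if $\gamma$ is spread, then $]x,y[\,\cap F=\emptyset$ for $\gamma$-a.e.\ $(x,y)$. To see this, fix $M,\delta>0$ and a ball $B(a,\epsilon)$ with $\epsilon\le\delta D$. Consider the pairs with $\rho(x)\le M$ and $\pi_t(x,y)\in B(a,\epsilon)$ for some $t\le1-2\delta$. For each of them, $\pi_t(x,y)$ stays in $B(a,2\epsilon)$ on a subinterval of $[0,1-\delta]$ of length $\epsilon/D$. By Fubini's theorem, their mass is at most
$$\frac D\epsilon\,M\delta^{-n}\Leb(B(a,2\epsilon))=\mathrm{const}\cdot\epsilon^{n-1}\ .$$
Now cover $F$ by balls with $\sum_j\epsilon_j^{n-1}$ arbitrarily small, and then let $M\to\infty$ and $\delta\to0$.

Finally, let $\gamma,\gamma'\in\Pi(\mu,\nu)$ be optimal for the same norm and have the same direction field, with $\gamma$ spread. In their random chain, the point $y_{-1}\in F$ is almost surely on the open ray from $x_0$ through $y_0$, and not in $]x_0,y_0[$. So $\|y_{-1}-x_0\|\ge\|y_0-x_0\|$. The two sides have the same expectation, and hence $y_{-1}=y_0$ almost surely. By conditional independence, $\gamma=\gamma'$, and this plan is given by a map.

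Together with Corollary \ref{Cor_Fixedp}, this shows that $\Opt_p$ consists of one spread plan, given by a map $T_p$. So all cluster plans are spread. If the $p$-norms select, then the cluster plans all have the direction field $\lim\xi_p$, by the approximation used in Lemma \ref{Lem_Fixed}. Hence they coincide and are given by a map $T$. By Lemma \ref{Lem_Fixed}, $T_p\to T$ in $L^1(\mu)$.
\end{proof}

\end{document}
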